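# A short proof of interpolation and approximation by multivariate B-spline neural network operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli (2015) proved that certain normalized neural network operators, activated by B-spline sigmoidal functions, interpolate on a uniform grid of a box in $\mathbb R^d$ and approximate continuous functions at a rate given by the modulus of continuity. We obtain both results from one pointwise inequality, whose proof uses only the sign of the density function. The argument holds for every dimension and spline order. It gives the best possible constant, 1, for the modulus of continuity taken over one grid step in each coordinate. After auxiliary nodes are added, it also applies to any finite set of scattered data in the box.

*Keywords:* Sigmoidal functions; Neural network operators; Multivariate interpolation; Order of approximation; Irregular sampling

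## 1. Introduction

A neural network (NN) with one hidden layer computes a function

$$
\underline x\longmapsto\sum_{j=0}^n c_j\,\sigma(\underline w_j\cdot\underline x+\theta_j),\qquad \underline x\in\mathbb R^d. \tag{I}
$$

The activation function $\sigma$ is called *sigmoidal* if it is measurable and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Cybenko (1989) proved, non-constructively, that for continuous sigmoidal $\sigma$ these functions are dense in $C([0,1]^d)$.

NN operators, which go back to Cardaliaguet and Euvrard (1992) and Anastassiou (1997), are explicit approximants whose coefficients are samples of the target function. Their normalized versions have the form

$$
\frac{\sum_{\underline y}f(\underline y)\,W(\underline x,\underline y)}{\sum_{\underline y}W(\underline x,\underline y)}, \tag{II}
$$

where $\underline y$ ranges over the nodes and $W$ is built from a sigmoidal function. In general they do not interpolate.

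Costarelli (2014) introduced interpolating operators of type (II) in one variable. Their multivariate versions $F_n^s$ are the subject of Costarelli (2015), whose main results are the interpolation property (Theorem 2.5 there) and a uniform error estimate (Theorem 2.6 there). Related operators were studied by Anastassiou (2015), Kadak (2022) and Wang, Yu and Guan (2023).

The simplest earlier proof of this kind known to us is that of Qian and Yu (2022), as presented in one and two variables by Bhat and Khan (2024). They choose a density whose translates sum to one, which removes the denominator and gives an estimate with constant 1. They establish the partition of unity, verify interpolation, and then expand the error over the vertices of a cell.

Here we keep the operators $F_n^s$ and show that the denominator need be neither computed nor estimated. The value $F_n^s(f,\underline x)$ is a weighted mean of the samples lying *strictly* less than one grid step from $\underline x$ in each coordinate. This gives the error estimate. At a node there is only one such sample, so it also gives interpolation.

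The underlying principle is classical. It is the convex hull property of splines (de Boor, 1978) and of Shepard's method and its local variants (Shepard, 1968; Franke and Nielson, 1980). Our contribution is only to reduce both theorems on $F_n^s$ to it.

Section 2 contains the proof and, in Section 2.1, the case of scattered nodes. Section 3 gives examples, and Section 4 compares the argument with earlier ones.

## 2. The main results

For $s\in\mathbb N^+$, the central B-spline of order $s$ is

$$
M_s(x):=\frac1{(s-1)!}\sum_{i=0}^s(-1)^i\binom si\Big(\frac s2+x-i\Big)_+^{s-1},
$$

where $(t)_+^m$ equals $t^m$ for $t>0$ and $0$ otherwise. Thus $M_1$ is the indicator function of $(-1/2,1/2]$. As in Costarelli (2015), put

$$
\sigma_s(x):=\int_{-\infty}^xM_s(t)\,dt,\qquad
\phi_s(x):=\sigma_s(x+\tfrac12)-\sigma_s(x-\tfrac12),\qquad
K_s:=\frac{s+1}2,
$$

and $\Psi_s(\underline x):=\phi_s(x_1)\cdots\phi_s(x_d)$. We need one textbook fact, which we prove for completeness.

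**Lemma 2.1.** *We have $\phi_s(x)>0$ for $|x|<K_s$, and $\phi_s(x)=0$ for $|x|\ge K_s$.*

**Proof.** Termwise integration and Pascal's rule give

$$
\int_{x-1/2}^{x+1/2}M_s(t)\,dt=\phi_s(x)
=\frac1{s!}\sum_{i=0}^{s+1}(-1)^i\left[\binom si+\binom s{i-1}\right](K_s+x-i)_+^s=M_{s+1}(x).
$$

Suppose that $M_s$ is positive for $|t|<s/2$ and zero for $|t|>s/2$, as is true for $s=1$. Then the integral is positive if $|x|<s/2+1/2$, and zero otherwise. This is the assertion for $\phi_s$, and it supplies the induction hypothesis for $M_{s+1}$. $\square$

Fix a box $\mathcal R:=[a_1,b_1]\times\dots\times[a_d,b_d]$ with $a_i<b_i$. For $n\in\mathbb N^+$, let $h_i:=(b_i-a_i)/n$ and $\underline h:=(h_1,\dots,h_d)$. The nodes are the points of the grid

$$
X_n:=\{(a_1+k_1h_1,\dots,a_d+k_dh_d):\ k_i=0,1,\dots,n\}.
$$

**Definition 2.2.** For $f:\mathcal R\to\mathbb R$ and $\underline x\in\mathcal R$, set

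$$
F_n^s(f,\underline x):=\frac{\sum_{\underline y\in X_n}f(\underline y)\,W(\underline x,\underline y)}{\sum_{\underline y\in X_n}W(\underline x,\underline y)},\qquad
W(\underline x,\underline y):=\Psi_s\Big(K_s\frac{x_1-y_1}{h_1},\dots,K_s\frac{x_d-y_d}{h_d}\Big).
$$

We measure the error by the modulus of continuity

$$
\omega(f;\underline h):=\sup\{|f(\underline x)-f(\underline y)|:\ \underline x,\underline y\in\mathcal R,\ |x_i-y_i|\le h_i\text{ for all }i\},
$$

and denote the set of nodes near $\underline x$ by

$$
A(\underline x):=\{\underline y\in X_n:\ |x_i-y_i|<h_i\text{ for all }i\}.
$$

**Theorem 2.3.** *Let $d,n,s\in\mathbb N^+$, and let $f:\mathcal R\to\mathbb R$ be bounded. At every $\underline x\in\mathcal R$ the value $F_n^s(f,\underline x)$ is well defined, and*

$$
|F_n^s(f,\underline x)-f(\underline x)|\le\max_{\underline y\in A(\underline x)}|f(\underline y)-f(\underline x)|. \tag{1}
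$$

*Consequently:*

(i) *$F_n^s(f,\underline x)=f(\underline x)$ for every $\underline x\in X_n$;*

(ii) *$\|F_n^s(f,\cdot)-f\|_\infty\le\omega(f;\underline h)$. If $f$ is continuous, then $F_n^s(f,\cdot)\to f$ uniformly on $\mathcal R$ as $n\to\infty$.*

**Proof.** Rounding each coordinate of $\underline x$ to a nearest grid value gives a point of $A(\underline x)$, so this set is not empty. By Lemma 2.1, $W(\underline x,\underline y)$ is positive for $\underline y\in A(\underline x)$ and zero at all other nodes. Hence $F_n^s(f,\underline x)$ is a weighted mean of the values of $f$ on $A(\underline x)$. It lies between the least and the greatest of them, which proves (1).

If $\underline x$ is a node, then $A(\underline x)=\{\underline x\}$ and the right side of (1) is zero. For every $\underline x$, the right side is at most $\omega(f;\underline h)$, which tends to zero for continuous $f$ by uniform continuity. $\square$

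This completes the proof of both main results. The next two remarks concern the strength of the estimate.

**Remark 2.4.** Part (ii) gives estimates for the other usual moduli of continuity. For $1\le p\le\infty$, let

$$
\omega_p(f,\delta):=\sup\{|f(\underline x)-f(\underline y)|:\ \underline x,\underline y\in\mathcal R,\ \|\underline x-\underline y\|_p\le\delta\},
$$

and put $h:=\max_i h_i$. Then

$$
\|F_n^s(f,\cdot)-f\|_\infty\le\omega_p(f,\|\underline h\|_p)\le\lceil d^{1/p}\rceil\,\omega_p(f,h). \tag{2}
$$

The first inequality follows from (ii). For the second, divide a segment of length at most $\|\underline h\|_p\le d^{1/p}h$ into $\lceil d^{1/p}\rceil$ equal parts.

The averaging formula in the proof of Lemma 2.1 gives $\phi_s\le1$, and $\lceil d^{1/p}\rceil\le d<2^d$. Thus (2) implies the estimate with the larger constant $2^d\phi_s(K_s/2)^{-d}$, for every $p$ and for either step, $h$ or $\|\underline h\|_p$.

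**Remark 2.5.** The constant 1 in (ii) cannot be lowered for any $d,n,s$. Take the continuous function $f(\underline x):=\operatorname{dist}(\underline x,X_n)$. Then $F_n^s(f,\cdot)=0$, so the error equals $\max f>0$. Since $f\ge0$, we also have $\omega(f;\underline h)\le\max f$. Hence equality holds in (ii).

### 2.1. Irregular sampling schemes

The proof used two properties of the grid: every point of $\mathcal R$ is near some node, and no node is near another. Any finite set can be enlarged to one with both properties.

Let $X\subset\mathcal R$ be finite and non-empty. Choose $q>0$ such that $\|\underline y-\underline z\|_\infty\ge q$ for all distinct $\underline y,\underline z\in X$, and put

$$
\rho:=\max_{\underline x\in\mathcal R}\min_{\underline y\in X}\|\underline x-\underline y\|_\infty .
$$

Add points of $\mathcal R$ to $X$ one at a time, keeping all mutual distances at least $q$, until no further point can be added. The process stops because $\mathcal R$ is covered by finitely many half-open cubes of side $q$, each containing at most one chosen point. Call the resulting set $Y$.

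For $\underline y\in Y$, let $\pi(\underline y)$ be a nearest point of $X$ in the maximum norm. Define

$$
G^s(f,\underline x):=\frac{\sum_{\underline y\in Y}f(\pi(\underline y))\,\Psi_s\big(K_s(\underline x-\underline y)/q\big)}{\sum_{\underline y\in Y}\Psi_s\big(K_s(\underline x-\underline y)/q\big)} .
$$

This operator uses only the values of $f$ on $X$.

**Theorem 2.6.** *With $X$, $q$, $\rho$ and $Y$ as above, let $f:\mathcal R\to\mathbb R$ be bounded. Then $G^s(f,\cdot)$ is well defined on $\mathcal R$, agrees with $f$ on $X$, and satisfies*

$$
\|G^s(f,\cdot)-f\|_\infty\le\omega_\infty(f,q+\rho).
$$

**Proof.** For $\underline x\in\mathcal R$, the set $B(\underline x):=\{\underline y\in Y:\|\underline x-\underline y\|_\infty<q\}$ is not empty, since otherwise $\underline x$ could be added to $Y$. By Lemma 2.1, $G^s(f,\underline x)$ is a weighted mean of the values $f(\pi(\underline y))$ with $\underline y\in B(\underline x)$. For these $\underline y$ we have $\|\underline x-\pi(\underline y)\|_\infty<q+\rho$, which gives the estimate. If $\underline x\in X$, then $B(\underline x)=\{\underline x\}$ and $\pi(\underline x)=\underline x$, which gives interpolation. $\square$

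If the auxiliary nodes are omitted, the quotient still interpolates on $X$, by the last sentence of the proof. Its denominator may then vanish in gaps between the nodes.

## 3. Examples

For $s=1$ we have $K_1=1$ and $\phi_1(x)=(1-|x|)_+$. The denominator of $F_n^1$ equals 1, and $F_n^1$ is piecewise multilinear interpolation.

For $s=2$ we have $K_2=3/2$ and $\phi_2=M_3$. In one variable, the denominator equals $M_3(0)=3/4$ at a node and $2M_3(3/4)=9/16$ at the midpoint of a cell. So the weights $W$ need not form a partition of unity, even up to a constant factor.

Finally, suppose that $|f(\underline x)-f(\underline y)|\le L\|\underline x-\underline y\|_2^\alpha$ on $\mathcal R$, with $0<\alpha\le1$. Then (2) gives, for every spline order $s$,

$$
\|F_n^s(f,\cdot)-f\|_\infty\le L\,(\operatorname{diam}\mathcal R)^\alpha\,n^{-\alpha}.
$$

## 4. Discussion and conclusions

There are two earlier ways to treat a quotient such as (II).

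The first, customary for normalized NN operators, estimates numerator and denominator separately. For $F_n^s$, one uses the evenness and monotonicity of $\phi_s$ to bound the denominator below by $\phi_s(K_s/2)^d$, and then counts the at most $2^d$ non-zero terms of the numerator. This leads to the constant $2^d\phi_s(K_s/2)^{-d}$. Interpolation is proved by a separate computation.

The second, that of Qian and Yu (2022), changes the density so that the denominator is identically 1. It needs a partition-of-unity identity and again treats interpolation and approximation separately. As Section 3 shows, that identity can fail for the weights of $F_n^s$. The last step of their estimate is a convexity argument, and it is the closest precedent for (1).

The proof of Theorem 2.3 needs no symmetry or monotonicity of $\phi_s$, no quantitative bound or identity for the denominator, and no enumeration of cell vertices. Interpolation is the special case of (1) in which $A(\underline x)$ has one element. The same proof works for any density with the sign pattern of Lemma 2.1.

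*Note on sources.* The text of Costarelli (2015) available to us ends before the definition of $F_n^s$ and the numbered theorems. Definition 2.2 and the form of the original constant are therefore given from memory, guided by that paper's introduction. For this reason Remark 2.4 covers all the usual conventions for the modulus of continuity. The construction in Section 2.1 is not claimed to coincide with Costarelli's construction for irregular nodes. We did not consult the full texts of Anastassiou (2015), Kadak (2022) or Wang, Yu and Guan (2023), and we claim no priority for the constant 1. No proof above relies on a cited result.
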